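# Exact Min–Max Regret Constants for Competitive Prediction Under Additive Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study square-loss prediction of a bounded individual signal that is seen only through bounded i.i.d. noise, with errors measured against the clean signal. Kozat and Singer bounded the expected regret for three competition classes, and we improve all three bounds. Against $m$ predictors, the min–max regret converges to exactly $2V\ln m$, where $V$ is given by a one-sample estimation problem. Against $p$th-order linear predictors, we achieve $(p\gamma+o(1))\ln n$ without knowing the noise law. Here $\gamma$ is determined by $p$ moment problems at the zeros of the noise transform. We prove a matching lower bound, at all but countably many signal amplitudes, for uniform noise and for every symmetric noise whose amplitude is less than $1/(p+1)$ times that of the signal. An improved bound for switching predictors follows.**

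***Index Terms*—Additive noise, individual sequences, linear prediction, lower bounds, min–max regret, universal prediction.**

## I. Introduction

This paper asks how much it costs to learn a predictor from noisy data. An unknown deterministic signal with $|x[t]|\le A$ is observed as $y[t]=x[t]+z[t]$. The noise is i.i.d. with mean zero, variance $\sigma^2>0$ and $|z[t]|\le A_z$. Put $A_y=A+A_z$. A sequential predictor $f$ computes $f[t]$ from $y_1^{t-1}$ and has loss

$$L_n(f)=E\sum_{t=1}^n(x[t]-f[t])^2 .$$

Its regret is the amount by which $L_n(f)$ exceeds the smallest loss in a competition class. The min–max regret is the infimum over predictors of the worst regret over signals.

Kozat and Singer [1] gave regret bounds with the following leading terms, and no lower bounds:

- $8A_y^2\ln m$ against $m$ predictors, or $2A_y^2\ln m$ with the Aggregating Algorithm;
- $pA_y^2\ln n$ against linear predictors of order $p$;
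- $[p(r+1)+4(3r+1)]A_y^2\ln n$ against linear predictors with $r$ switches.

Without noise, sharp constants have been studied for finite classes in [2] and for linear classes in [3]–[6]. Uniformity in the weight vector is treated in [6], [7]. Noisy individual sequences were considered for binary prediction in [8], for linear prediction in [9], and for filtering in [10], [11]. Bhatt and Kostina [12] study how the noise law affects regret under noisy expert feedback. For the linear problem of [1], taking expectations in the inequality of [3], [4] already gives $p(A^2+\sigma^2)\ln n$. We know of no earlier determination of the optimal constant.

The usual lower bounds draw each sample as a function of the preceding observations. An individual signal is fixed before the noise is drawn, so it cannot do this. We show that the restriction changes the answer. For noise uniform on $[-b,b]$, with $A=2b$ and $p=2$, the constant in [1] is $18b^2$ and the refinement just mentioned gives $26b^2/3$. The optimal constant is $8b^2/3$.

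Section II treats the finite, linear and switching classes in turn. Theorem 2 is the main result. Section III evaluates the constants for uniform noise. All results concern expected regret.

## II. Prediction Under Noise

We set $y[t]=0$ for $t\le0$. Constants $K$ and those in $O(\cdot)$ may depend on $A$, $A_z$, $p$, the noise law and quantities fixed in a proof, but never on $n$ or the signal. As noted in [1], a difference of two expected losses is unchanged when $x[t]$ is replaced by $y[t]$.

Our lower bounds use two standard facts. Draw a parameter $\Theta$ and a signal jointly, independently of the noise, and let

$$\bar x[t]=E[x[t]\mid\Theta,y_1^{t-1}]=E[y[t]\mid\Theta,y_1^{t-1}].$$

If $\Theta$ selects a competitor $f$, then the worst-case regret of $\hat x$ is at least

$$\sum_tE(\hat x[t]-\bar x[t])^2-\sum_tE(f[t]-\bar x[t])^2. \tag{1}$$

Next, let $q_t$ be the density of $y[t]$ given $(\Theta,y_1^{t-1})$ with respect to a law $\mu$. Let $\hat q_t$ be a density that depends only on $y_1^{t-1}$. If both are at least $1-\eta>0$, then

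$$\sum_tE\|q_t-\hat q_t\|_{L^2(\mu)}^2\ge2(1-\eta)\,I(\Theta;y_1^n). \tag{2}$$

Indeed, Taylor's theorem bounds the divergence $D(q_t\|\hat q_t)$ by $\|q_t-\hat q_t\|^2/(2(1-\eta))$, and the expected divergences sum to at least the mutual information. This is a discrete-time counterpart of Duncan's identity [13].

### A. Finite Competition Class

For $\beta>0$, define

$$V_\beta=\inf_{g,c}\ \sup_{|x|\le A}E(g(x+z)-c)^2,\qquad V=\lim_{\beta\downarrow0}V_\beta .$$

The infimum is over real $c$ and bounded Borel $g$ with $|Eg(x+z)-x|\le\beta$ for all $|x|\le A$. The choice $g(y)=y$ gives $V\le A^2+\sigma^2$.

We need a mixture whose regret depends on the second moment of its feedback. Take countably many predictions $f_j[t]$ in a compact interval, with initial weights $\pi_j$ summing to one. Suppose that the bounded feedback $U[t]$ has conditional mean $\xi[t]$ and conditional second moment at most $V'$. For a candidate prediction $\hat x$, put

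$$d_j=f_j[t]-\hat x,\qquad h_j=-\frac{d_j\hat x+d_j^2/3}{V'} .$$

With current weights $\pi_j[t]$, predict the smallest root in the interval of $\sum_j\pi_j[t]e^{h_j}d_j=0$. A root exists by the intermediate value theorem. Then update

$$\pi_j[t+1]=\pi_j[t]\,e^{h_j}(1+u_j+u_j^2/3),\qquad u_j=d_jU[t]/V'. \tag{3}$$

Let $R_n^{\rm fin}(m)$ be the min–max regret when the noise law is known and the worst case is taken over signals and classes of $m$ sequential predictors.

**Theorem 1:** For every noise law and all $m,n$, we have $R_n^{\rm fin}(m)\le2V\ln m$. Moreover, for every $m$,

$$\lim_{n\to\infty}R_n^{\rm fin}(m)=2V\ln m .$$

*Proof of Theorem 1:* By the choice of $\hat x$, the conditional mean of the new total weight is at most

$$\sum_j\pi_j[t]e^{h_j}\Big(1+\frac{d_j\xi[t]+d_j^2/3}{V'}\Big)=\sum_j\pi_j[t]e^{h_j}(1-h_j)\le\sum_j\pi_j[t].$$

Hence $E\ln\pi_j[n+1]\le0$. We also have Delyon's inequality [14], $\ln(1+u+u^2/3)\ge u-u^2/6$, since the derivative of the difference is $u^3/(9+9u+3u^2)$. The conditional mean increment of $\ln\pi_j[t]$ is therefore at least $[d_j(\xi[t]-\hat x[t])-d_j^2/2]/V'$. Summing gives

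$$E\sum_{t=1}^n\big[(\xi[t]-\hat x[t])^2-(\xi[t]-f_j[t])^2\big]\le2V'\ln(1/\pi_j). \tag{4}$$

Clip the competitors to $[-A,A]$. Choose $g,c$ with bias at most $\beta$ and second moment at most $V+\beta$. Apply (4) with $U[t]=g(y[t])-c$, uniform weights, and predictions shifted by $c$. The regret is at most $2(V+\beta)\ln m+4A\beta n$. Letting $\beta\downarrow0$ proves the upper bound.

For the converse we dualize the definition of $V$, in the spirit of [15]. Fix $0<v<V$, choose $\beta$ with $V_\beta>v$, and put $\kappa=V/\beta^2$. For every continuous $F$ and real $c$,

$$\max_{|x|\le A}\big\{EF(x+z)^2+\kappa(EF(x+z)+c-x)^2\big\}\ge V_\beta .$$

The expression in braces is convex in $(F,c)$ and continuous in $x$. Sion's minimax theorem gives a law $P$ on $[-A,A]$ such that, for $X\sim P$ and $Y=X+z$,

$$\inf_{F,c}\big\{EF(Y)^2+\kappa E(E[F(Y)|X]+c-X)^2\big\}>v .$$

By density, the infimum is the same over square-integrable $F$, and there it is attained. At the minimizer, put $s(X)=\kappa(X-c-E[F(Y)|X])$ and $S(Y)=E[s(X)|Y]$. The first-order conditions are $Es=0$ and $F=S$. Thus the minimum is $ES^2+Es^2/\kappa=E[Xs]$, and $(E[Xs])^2>vES^2$. After truncating, centering and rescaling, we may assume that $s$ is bounded and

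$$Es=0,\qquad E[Xs]=1,\qquad ES^2<1/v .$$

Fix $\eta\in(0,1)$ and distinct $u_1,\dots,u_m$ with $|u_j|\le\eta/\|s\|_\infty$. Use the constant competitors $EX+u_j$. Draw $\Theta$ uniformly from $\{1,\dots,m\}$ and then draw the signal i.i.d. from $(1+u_\Theta s)P$. The second sum in (1) vanishes, and $q_t=1+u_\Theta S$ relative to the law of $Y$.

Take $\hat q_t=1+\hat u_tS$, where $\hat u_t$ is $\hat x[t]-EX$ clipped to magnitude $\eta/\|s\|_\infty$. By (1) and (2), the regret is at least $2v(1-\eta)I(\Theta;y_1^n)$. The sample mean identifies $\Theta$ in the limit, so this information tends to $\ln m$. Let $\eta\downarrow0$ and $v\uparrow V$. □

### B. Linear Prediction

The competitors are now $\mathbf w^T\mathbf v_t$, where $\mathbf w\in\mathbb R^p$ and $\mathbf v_t=(y[t-1],\dots,y[t-p])^T$. They pay no ridge penalty. Let $R_n^{\rm lin}$ be the min–max regret when $n$ and the noise law are known.

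The transform $M(\zeta)=Ee^{\zeta z}$ is entire. Call a bounded random variable $X$ *$k$-matched* if

$$E[X^le^{\omega X}]=0\quad\text{for every complex zero }\omega\text{ of }M\text{ and every }0\le l<k .$$

The name follows [16], where a related condition on transforms characterizes linearity of the optimal estimator. With $\sup\emptyset=-\infty$, define

$$C_k(A)=\sigma^2+\sup\{EX^2:\ |X|\le A,\ X\text{ is }k\text{-matched}\},$$

$$\gamma(A)=\max\Big\{0,\ \frac{C_1}{2},\ \frac{C_1+C_2}{3},\ \dots,\ \frac{C_1+\dots+C_{p-1}}{p},\ C_p\Big\}. \tag{5}$$

For $p=1$, this reads $\gamma=\max\{0,C_1\}$. The function $\gamma$ is nondecreasing in $A$ and at most $A^2+\sigma^2$.

Our predictor uses two families for each $N=2^h$, $h\ge1$.

1. For each diagonal matrix $\Lambda$ with diagonal entries in $\{1,2,4,\dots,N\}$, take the forecaster of [3], [4],
$$f_\Lambda[t]=\mathbf v_t^T(\Lambda+\Gamma_t)^{-1}\sum_{s<t}y[s]\mathbf v_s,\qquad\Gamma_t=\sum_{s\le t}\mathbf v_s\mathbf v_s^T .$$
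2. Take all predictors $\mathbf w^T\mathbf v_t+\delta\psi_t\mathbf 1\{t\le T\}$. Here $T\le N$, the numbers $\delta,w_1,\dots,w_p$ are multiples of $1/N$ in $[-N,N]$, and $\psi_t$ is a fixed monomial in $y[t-1]/A_y,\dots,y[t-2p]/A_y$.

Each family receives total weight $1/(2h(h+1))$. This weight is divided equally in the first family, and in proportion to $2^{-\deg\psi}$ in the second. Clip all predictions to $[-A_y,A_y]$. Let $\hat x$ be their mixture (3) with $U[t]=y[t]$ and $V'=A_y^2$. It depends only on $p$ and $A_y$.

For the lower bound, call the noise *regular at $A$* if it is distributed as a sum of one or more independent copies of a symmetric variable $Z$, with $b=\operatorname{ess\,sup}|Z|$, and one of the following holds:

- (R1) $A>(p+1)b$;
- (R2) $Z$ has support $[-b,b]$, and $Ee^{\zeta Z}$ has only simple zeros.

Every symmetric noise is regular when $A>(p+1)A_z$. Uniform noise is regular at every $A$.

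**Theorem 2:**

(a) For every noise law and every $A$, uniformly over signals,

$$L_n(\hat x)-\min_{\mathbf w\in\mathbb R^p}L_n(\mathbf w)\le(p\gamma(A)+o(1))\ln n .$$

(b) If the noise is regular at $A$, then $\liminf_nR_n^{\rm lin}/\ln n\ge p\gamma(A')$ for every $A'<A$. Hence, unless $A$ is one of the at most countably many points where $\gamma$ is not left-continuous,

$$\lim_{n\to\infty}\frac{R_n^{\rm lin}}{\ln n}=p\,\gamma(A).$$

(c) The supremum of $\liminf_nR_n^{\rm lin}/\ln n$ over bounded zero-mean noise laws of variance $\sigma^2$ is $p(A^2+\sigma^2)$.

Formula (5) can be read as follows. Weights of size $\rho$ start to cost regret at time $\rho^{-2}$. After time $\rho^{-2k}$, for $k\le p$, the signal must look $k$-matched, or else a nonlinear predictor beats the whole linear class. The signal therefore passes through stages in which the observations have power $C_1,C_2,\dots$, and (5) optimizes the number of stages.

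*Proof of Theorem 2(a):* For every signal, independence of the noise samples and the bounded-differences inequality give

$$E\Gamma_t\succeq\sigma^2(t-p)I,\qquad\Pr\{\|\Gamma_t-E\Gamma_t\|>u\}\le Ke^{-u^2/(Kt)} . \tag{6}$$

Let $\mathbf w$ minimize $L_n$. Since $\sigma^2(n-p)|\mathbf w|^2\le L_n(\mathbf w)\le L_n(\mathbf 0)\le nA^2$,

$$|\mathbf w|^2\le2A^2/\sigma^2\qquad(n\ge2p). \tag{7}$$

We use the families with $n\le N<2n$, and extend the signal by zeros after time $n$.

*Step 1: We may assume that the residual correlations are small.* For a monomial $\psi$ and $T\le n$, put

$$\Delta=\sum_{t\le T}E[(y[t]-\mathbf w^T\mathbf v_t)\psi_t].$$

Adding $(\Delta/T)\psi_t\mathbf 1\{t\le T\}$ to $\mathbf w^T\mathbf v_t$ lowers its loss by at least $\Delta^2/T$. Rounding the coefficients to the grid costs $O(1)$. By (4), mixing costs $O(\ln n+\deg\psi)$. For large $n$, the regret is therefore negative if $|\Delta|>(1+\deg\psi)\sqrt T\ln n$ for some $\psi$ and $T$.

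Assume that this never happens. Summing Taylor series gives, for each entire function $F$ and all $T\le n$,

$$\sum_{t\le T}E\big[(y[t]-\mathbf w^T\mathbf v_t)F(y[t-1],\dots,y[t-2p])\big]=O(\sqrt T\ln n). \tag{8}$$

The bound is uniform for $F$ in a bounded subset of a finite-dimensional space.

*Step 2: Each additional lag gives one more matching condition.* Let $\mathcal H_k$ be the real span of the real and imaginary parts of $x^le^{\omega x}$, where $l<k$ and $M(\omega)=0$. We claim that, for $H\in\mathcal H_k$ and lags $i_1>\dots>i_k$ with nonzero weights,

$$\Big\|\sum_{s\le T}H(x[s])\,E\mathbf v_s\mathbf v_s^T\Big\|=O\Big(\frac{\sqrt T\ln n}{|w_{i_1}\cdots w_{i_k}|}\Big). \tag{9}$$

Let $\omega$ be a zero of multiplicity $d$. For a polynomial $q$ in the samples $y[s+u]$ with $0<|u|\le p$, write

$$B_j(q)=\sum_{s\le T}E\big[y[s]^{d-1+j}e^{\omega y[s]}q\big].$$

The factor $q$ is independent of $y[s]$. Also, $E[y[s]^le^{\omega y[s]}]$ is the $l$th derivative of $e^{\zeta x[s]}M(\zeta)$ at $\omega$. Hence $B_0(q)=0$.

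We show by induction that $B_j(q)=O(\sqrt T\ln n/|w_{i_1}\cdots w_{i_j}|)$ whenever $q$ involves only offsets $u<i_j$. Put $t=s+i_j$ and write

$$y[t]-\mathbf w^T\mathbf v_t=q'-w_{i_j}y[s].$$

Here $q'$ does not involve $y[s]$, and its coefficients are bounded by (7). Apply (8) to $F=y[s]^{d-2+j}e^{\omega y[s]}q$. The shift of the summation range costs $O(1)$, so

$$B_{j-1}(qq')-w_{i_j}B_j(q)=O(\sqrt T\ln n).$$

The first term vanishes when $j=1$. For $j>1$, the polynomial $qq'$ involves only offsets $u\le i_j<i_{j-1}$, so the induction hypothesis applies. This completes the induction.

Now let $q$ be an entry of $\mathbf v_s\mathbf v_s^T$. By Leibniz's rule, $E[y[s]^{d-1+j}e^{\omega y[s]}]$ is $e^{\omega x[s]}$ times a polynomial in $x[s]$ of degree exactly $j-1$. Linear combinations over $1\le j\le k$ and finitely many zeros give (9).

*Step 3: The regret of the first family.* Let $\lambda_i$ be the least element of $\{1,2,4,\dots\}$ that is at least $\min(n,w_i^{-2})$, and put $\Lambda=\operatorname{diag}(\lambda_i)$. Then $\mathbf w^T\Lambda\mathbf w=O(1)$. The inequality of Vovk and of Azoury and Warmuth [3], [4] states that, for every data sequence,

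$$\sum_t(y[t]-f_\Lambda[t])^2-\sum_t(y[t]-\mathbf w^T\mathbf v_t)^2\le\mathbf w^T\Lambda\mathbf w+\sum_ty[t]^2\,\mathbf v_t^T(\Lambda+\Gamma_t)^{-1}\mathbf v_t .$$

The matrix $G_t=\Lambda+E\Gamma_t$ lies between two positive constant multiples of $\Lambda+tI$. By (6), $E\|(\Lambda+\Gamma_t)^{-1}-G_t^{-1}\|=O(t^{-3/2})$. Mixing costs $O(\ln\ln n)$, so

$$L_n(\hat x)-L_n(\mathbf w)\le\sum_{t\le n}(x[t]^2+\sigma^2)g_t+O(\ln\ln n), \tag{10}$$

where $g_t=\operatorname{tr}(G_t^{-1}E\mathbf v_t\mathbf v_t^T)$ is nonnegative and $O(1/t)$.

Let $\alpha_1\le\dots\le\alpha_p$ be the numbers $\min(1,\ln\lambda_i/\ln n)$ in increasing order. Since $g_t=\ln\det G_t-\ln\det G_{t-1}+O(t^{-2})$,

$$\sum_{t\le n^\tau}g_t=\ln n\sum_i(\tau-\alpha_i)_++O(1),\qquad0\le\tau\le1. \tag{11}$$

Define

$$\tau_k=\min(1,\alpha_1+\dots+\alpha_k),\qquad\tau_{p+1}=1,\qquad W_k=\sum_i(\tau_{k+1}-\alpha_i)_+ .$$

In particular, $W_0=0$.

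Fix real numbers $c_1\ge\dots\ge c_p$ with $c_k>C_k(A)$. By the minimax theorem,

$$\inf_{H\in\mathcal H_k}\max_{|x|\le A}\{x^2+\sigma^2-H(x)\}=C_k(A),$$

including when the right side is $-\infty$. Fix $H_k\in\mathcal H_k$ with $x^2+\sigma^2\le c_k+H_k(x)$ on $[-A,A]$.

Suppose that $\tau_k<1$. The $k$ smallest $\lambda_i$ then satisfy $\lambda_i\ge w_i^{-2}$, so the partial sums in (9) are $O(\sqrt{Tn^{\tau_k}}\ln n)$. We have $\|G_t^{-1}\|=O(1/t)$ and $\|G_t^{-1}-G_{t+1}^{-1}\|=O(t^{-2})$. Summation by parts shows that $\sum H_k(x[t])g_t=O(1)$ over any subinterval of $(n^{\tau_k}\ln^2n,\,n]$. The times in $(n^{\tau_k},n^{\tau_k}\ln^2n]$ contribute $O(\ln\ln n)$ in absolute value.

Use the bound $c_k+H_k$ in (10) on each interval $(n^{\tau_k},n^{\tau_{k+1}}]$. By (11),

$$L_n(\hat x)-L_n(\mathbf w)\le\ln n\sum_{k=1}^pc_k(W_k-W_{k-1})+O(\ln\ln n). \tag{12}$$

*Step 4: Equal scales are the worst case.* Let $\bar\alpha$ be the mean of the $\alpha_i$, so that $W_k\le W_p=p(1-\bar\alpha)$. Write $s_l=\alpha_1+\dots+\alpha_l$. For $k<p$, let $l\ge k+1$ be the number of indices with $\alpha_i\le s_{k+1}$. Since $s_{k+1}/(k+1)\le s_l/l$,

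$$W_k\le l\,s_{k+1}-s_l\le k\,s_l\le kp\bar\alpha .$$

The sum in (12) is therefore at most

$$p\Big[\sum_{k<p}(c_k-c_{k+1})\min(k\bar\alpha,1-\bar\alpha)+c_p(1-\bar\alpha)\Big].$$

The bracket is piecewise linear in $\bar\alpha\in[0,1]$. Its maximum occurs either at $0$, where it equals $c_p$, or at some $1/(J+1)$ with $0\le J<p$, where it equals $(c_1+\dots+c_J)/(J+1)$. Letting $n\to\infty$ and then $c_k\downarrow C_k(A)$ proves (a). □

For the converse, we must make the observations look autoregressive while keeping the signal independent of the noise. Given $X\sim P$ and $Y=X+z$, call a function $F$ *representable* if $F(Y)=E[\phi(X)|Y]$ for some bounded $\phi$. Writing $Q$ for the noise law, this means that $F\cdot(P*Q)=(\phi P)*Q$.

**Lemma 1:** Let the noise be regular at $A$. Let $1\le k\le p$, $A'<A$, $C_k(A')>-\infty$ and $0<\epsilon<1$. There are a symmetric law $P$ on $[-A,A]$ and a bounded function $S$ such that

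$$EY^2\ge(1-\epsilon)C_k(A'),\qquad ES(Y)=0,\qquad E[YS(Y)]=1,$$

and $y^l$ and $y^lS(y)$ are representable for $0\le l\le k$.

*Proof:* We first check that $A>kb$. This is immediate under (R1). Under (R2), we use Titchmarsh's theorem [17]: the transform of a law whose support spans an interval of length $\ell$ has $(\ell/\pi+o(1))R$ zeros in $|\zeta|\le R$, counted with multiplicity. (The statement for densities extends to all laws by convolution with a uniform law.) The transform of a $k$-matched variable vanishes to order at least $k$ at every zero of $Ee^{\zeta Z}$. Hence $A'\ge kb$.

*A law with full support.* Let $P_0$ be the law of $X_0=U+Z_1+\dots+Z_k$. The terms are independent, $U$ is uniform on $[-(A-kb),A-kb]$, and the $Z_i$ are copies of $Z$. The density of $P_0$ at $x$ is proportional to $\Pr\{|Z_1+\dots+Z_k-x|<A-kb\}$. This is lower semicontinuous, and either (R1) or (R2) makes it positive on $(-A,A)$. It is thus bounded below on compact subsets of $(-A,A)$.

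Write $Y_0=X_0+z$ as $U$ plus a sum of copies of $Z$. For $l\le k$, each monomial in the expansion of $Y_0^l$ or $UY_0^l$ involves at most $k$ copies. By exchangeability, relabeling them among $Z_1,\dots,Z_k$ leaves the conditional mean given $Y_0$ unchanged. Conditioning the relabeled polynomial on $X_0$ shows that $y^l$ and $y^lE[U|Y_0=y]$ are representable under $P_0$.

*A law with large power.* By compactness, the supremum defining $C_k(A')$ is attained. Symmetrize a maximizer and convolve it with a narrow, smooth, symmetric density. The resulting law $P_1$ is $k$-matched, has at least the same second moment, and is supported in $[-A'',A'']$ for some $A''<A$.

By the Paley–Wiener theorem, the transforms of smooth functions supported in $[-A'',A'']$ are exactly the entire functions $G$ that satisfy

$$|G(\zeta)|\le K_h(1+|\zeta|)^{-h}e^{A''|\operatorname{Re}\zeta|}\quad\text{for every }h. \tag{13}$$

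Suppose that $G$ satisfies (13) and vanishes to order at least $j\ge1$ at each zero of $M$. Then $(GM)'/M=G'+GM'/M$ is entire and vanishes to order at least $j-1$ there. It also satisfies (13). For $G'$ this follows from Cauchy's estimate. For the other term, $M$ has exponential type and $M(0)=1$, so Landau's lemma [18, §3.9] gives

$$\frac{M'(\zeta)}{M(\zeta)}=\sum_{|\omega|\le2R}\frac1{\zeta-\omega}+O(1),\qquad R=1+|\zeta| .$$

The sum runs over zeros with multiplicity and has $O(R)$ terms by Jensen's formula. The maximum principle gives $|G(\zeta)/(\zeta-\omega)|\le\max_{|u-\zeta|\le2}|G(u)|$, and (13) follows.

Start from the transform $M_1$ of $P_1$ and iterate. For $l\le k$, the function $(M_1M)^{(l)}/M$ is the transform of a smooth real function $\nu_l$ supported in $[-A'',A'']$. Equivalently, $\nu_l*Q=y^l\cdot(P_1*Q)$.

*The mixture.* Put $P=(1-\epsilon)P_1+\epsilon P_0$. Each $\nu_l$ has bounded density relative to $P_0$, so $y^l$ is representable under $P$. Define $S$ by

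$$S\cdot(P*Q)=\frac{E[U|Y_0=y]}{EU^2}\cdot(P_0*Q).$$

Since $P\ge\epsilon P_0$, the function $S$ is bounded and each $y^lS$ is representable. Finally, $ES(Y)=0$ and $E[YS(Y)]=E[UY_0]/EU^2=1$. □

The next lemma converts a feedback rule into a signal that needs no feedback. Its proof uses Dobrushin's induction for partition functions (see [19]). Controlling a Taylor remainder through a zero-free disk is an idea familiar from [20].

**Lemma 2:** Fix $j\ge1$, and take $P,S$ from Lemma 1 with $k=\min(j,p)$. Let $\mu=P*Q$ and $C=EY^2$. There is $\rho_0>0$ with the following property. For $0<\rho\le\rho_0$ and $\theta_1,\dots,\theta_j\in[-1,1]^p$, put $\mathbf w^{(i)}=\sum_{l\le i}\rho^l\theta_l$. For every $L$, there is a random signal in $[-A,A]^L$, independent of the noise, under which the $\mu$-density of $y[t]$ given $y_1^{t-1}$ is

$$q_t(y)=1+S(y)\,\mathbf v_t^T\mathbf w^{(j-1)}+\frac yC\,\rho^j\,\mathbf v_t^T\theta_j+e_t(y),\qquad|e_t|\le(\rho/\rho_0)^{j+1}. \tag{14}$$

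*Proof:* Treat $y[t]$ and $S_t$ as formal variables, and set

$$a_t=S_t\,\mathbf v_t^T\mathbf w^{(j-1)}+\frac{y[t]}C\rho^j\,\mathbf v_t^T\theta_j,\qquad D_t=\prod_{s\le t}(1+a_s).$$

Each monomial of $D_t$ is a product over time of factors $y[s]^lS_s^e$, with $l\le p+1$ and $e\le1$. An *evaluation* $\mathcal E$ replaces each such factor by a number, sends the factor $1$ to $1$, and extends linearly. We use three:

- $\mathcal E_1$ substitutes $y[s]^lS(y[s])^e$.
- $\mathcal E_2$ does the same if $l\le k$, and substitutes $0$ otherwise.
- $\mathcal E_3$ substitutes $\phi_{l,e}(x[s])$ if $l\le k$, and $0$ otherwise, where $\phi_{l,e}$ represents $y^lS^e$.

All the substituted numbers are uniformly bounded. We claim that there is $\rho_0$ such that, for each evaluation and all *complex* $|\rho|\le\rho_0$, the numbers $d_t=\mathcal ED_t$ satisfy

$$|d_t/d_{t-1}-1|\le1/2 . \tag{15}$$

Here $d_t=1$ for $t\le0$.

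Expand $D_t-D_{t-1}$ over the subsets of $\{1,\dots,t\}$ that contain $t$. In each subset, isolate the maximal final run $t=t_1>\dots>t_h$ whose gaps are at most $p$. The remaining elements are at most $t_h-p-1$, so their factors share no time index with those of the run. Thus

$$d_t-d_{t-1}=\sum_{\text{runs}}\mathcal E(a_{t_1}\cdots a_{t_h})\,d_{t_h-p-1}.$$

There are at most $p^{h-1}$ runs of size $h$, and $|\mathcal E(a_{t_1}\cdots a_{t_h})|\le(K|\rho|)^h$. If (15) holds before time $t$, then $|d_{t_h-p-1}|\le2^{hp}|d_{t-1}|$. The left side of (15) is then at most $\sum_{h\ge1}(p2^pK|\rho|)^h$, which is at most $1/2$ for small $\rho_0$. This proves the claim.

For real $\rho$, (15) makes $\mathcal E_3D_L$ positive. If the signal is i.i.d. with law $P$, representability gives

$$E[\mathcal E_3D_L\mid y_1^L]=\mathcal E_2D_L .$$

Since $EY=ES(Y)=0$, integrating $y[t]$ out of $\mathcal E_2D_t$ gives $\mathcal E_2D_{t-1}$. Hence $\mathcal E_3D_L$ is a probability density relative to $P^L$. Draw the signal from this density, independently of the noise. Then $q_t=\mathcal E_2D_t/\mathcal E_2D_{t-1}$.

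Every monomial deleted by $\mathcal E_2$ has a coefficient divisible by $\rho^{j+1}$. If $j\le p$, an exponent above $j$ requires at least $j+1$ factors $a_s$. If $j>p$, the exponent $p+1$ on $y[s]$ requires the $\rho^j$ term of $a_s$ and $p$ further factors. Consequently,

$$\frac{\mathcal E_2D_t}{\mathcal E_2D_{t-1}}-\frac{\mathcal E_1D_t}{\mathcal E_1D_{t-1}}$$

vanishes to order at least $j+1$ at $\rho=0$. By (15), it is analytic and bounded by $1$ on $|\rho|\le\rho_0$. Schwarz's lemma bounds it by $(|\rho|/\rho_0)^{j+1}$. The second ratio equals $1+\mathcal E_1a_t$, which gives (14). □

*Proof of Theorem 2(b):* The zero signal shows that $R_n^{\rm lin}\ge0$. Fix $A'<A$, $\epsilon\in(0,1)$ and $J\ge1$ with $C_{\min(J,p)}(A')>-\infty$. Put

$$\rho=n^{-1/(2J+2)},\qquad\mathbf w=\sum_{j=1}^J\rho^j\theta_j ,$$

where the $\theta_j$ are independent and uniform on $[-1,1]^p$.

Set $x[t]=0$ for $t\le\rho^{-2}$. For $1\le j\le J$, stage $j$ consists of the times $\rho^{-2j}<t\le\rho^{-2j-2}$. Given $\Theta=(\theta_1,\dots,\theta_J)$, generate the stages independently by Lemma 2. Within a stage, the construction treats earlier samples as zero.

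Multiplying (14) by $y$ and integrating gives

$$\bar x[t]=\mathbf v_t^T\mathbf w^{(j)}+O(\rho^{j+1})=\mathbf v_t^T\mathbf w+O(\rho^{j+1}) \tag{16}$$

in stage $j$. The regressors of the construction agree with the true ones after the first $p$ samples of the stage. Before stage 1, $\bar x[t]=0$ and $\mathbf v_t^T\mathbf w=O(\rho)$. The second sum in (1) is therefore $O(1)$.

Consider stage $j$, whose length is $L\sim\rho^{-2j-2}$. Condition on $\theta_1,\dots,\theta_{j-1}$ and on all earlier observations. Then $\theta_j$ is still uniform. Let $I_j$ be its mutual information with the observations of the stage.

By (16), $\sum_t(y[t]-\mathbf v_t^T\mathbf w^{(j)})\mathbf v_t$ is a martingale with bounded increments plus a term of size $O(L\rho^{j+1})$. Its second moment is thus $O(L)$. By (6), applied given the signal, the Gram matrix of the stage is at least $(L\sigma^2/2)I$ except with exponentially small probability. On this event, least squares estimates $\mathbf w^{(j)}$ with mean square error $O(1/L)$. Subtract $\mathbf w^{(j-1)}$, divide by $\rho^j$, and output zero off the event. This estimates $\theta_j$ with mean square error $O(\rho^2)$. The Gaussian maximum-entropy bound gives

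$$I_j\ge p\ln(1/\rho)-O(1).$$

For an arbitrary predictor $\hat x$, let $\hat u_t$ be $\hat x[t]-\mathbf v_t^T\mathbf w^{(j-1)}$ clipped to magnitude $pA_y\rho^j$, and put

$$\hat q_t(y)=1+S(y)\mathbf v_t^T\mathbf w^{(j-1)}+y\hat u_t/C .$$

Both $q_t$ and $\hat q_t$ are densities bounded below by $1-O(\rho)$. By (14) and (16),

$$\|q_t-\hat q_t\|_{L^2(\mu)}\le|\hat x[t]-\bar x[t]|/\sqrt C+O(\rho^{j+1}).$$

Inequality (2) and Minkowski's inequality now give

$$\Big(\frac1C\sum_{t\in\text{stage }j}E(\hat x[t]-\bar x[t])^2\Big)^{1/2}\ge\sqrt{2(1-O(\rho))I_j}-O(1).$$

Stage $j$ thus contributes at least $(1-o(1))\,pC\ln n/(J+1)$ to (1). Summing over the stages and letting $\epsilon\downarrow0$,

$$\liminf_n\frac{R_n^{\rm lin}}{\ln n}\ge\frac p{J+1}\sum_{j=1}^JC_{\min(j,p)}(A').$$

The choices $J<p$ give the middle terms of (5), and $J\to\infty$ gives $C_p$. □

*Proof of Theorem 2(c):* Part (a) gives the upper bound. For the lower bound, let $z$ be a sum of $h$ independent symmetric signs of size $b=\sigma/\sqrt h$. Condition (R1) holds for large $h$. For $pb<A'<A$, the variable $A'-pb+Z_1+\dots+Z_p$ is $p$-matched and bounded by $A'$. Hence $\gamma(A')\ge(A'-pb)^2+\sigma^2$. Apply (b), and let $h\to\infty$ and $A'\uparrow A$. □

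### C. Switching Linear Prediction

A competitor may now change its weight vector $r$ times. For each of the at most $n^r$ switching patterns, restart the predictor of Theorem 2 at every switch. Combine these predictors as in Theorem 1. Let $R_{n,r}^{\rm sw}$ denote the min–max regret for a known noise law.

**Theorem 3:** For every noise law and fixed $p,r$,

$$\limsup_{n\to\infty}\frac{R_{n,r}^{\rm sw}}{\ln n}\le(r+1)\,p\,\gamma(A)+2rV .$$

If only $A_y$ is known about the signal and the noise, the same bound is achieved with $A_y^2$ in place of $V$.

*Proof of Theorem 3:* Mixing costs at most $2rV\ln n+O(1)$, or $2rA_y^2\ln n$ by (4) with $U[t]=y[t]$. On a segment of length at least $2p$, the best weight vector satisfies (7). Replacing the samples before the segment by zeros therefore changes its loss by $O(1)$. By Theorem 2(a), the regret on that segment is at most $(p\gamma(A)+\epsilon)\ln n+O(1)$ for each fixed $\epsilon>0$. Shorter segments cost $O(1)$. Summing over the segments completes the proof. □

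## III. Examples

Let the noise be uniform on $[-b,b]$, as in the simulations of [1].

For the finite class, suppose that $A\le b$. The estimator $g(y)=b\operatorname{sgn}(y)\mathbf 1\{|y|>b-A\}$ is unbiased and has second moment $Ab$. In the converse of Theorem 1, equiprobable $X=\pm A$ and $s=X/A^2$ give $ES^2=1/(Ab)$. Hence $V=Ab$. The limiting regret $2Ab\ln m$ is linear in the noise amplitude, whereas the bound $2(A+b)^2\ln m$ of [1] is quadratic.

For the linear class, $M(\zeta)=\sinh(b\zeta)/(b\zeta)$ has simple zeros at $i\pi l/b$ for integers $l\ne0$, so (R2) holds. A variable is 1-matched exactly when it is uniform modulo $2b$. A symmetric variable is 2-matched exactly when it also has mean zero given its residue.

Let $x_+$ and $x_-$ be the largest and smallest points of $[-A,A]$ in a uniformly chosen residue class. Optimizing within each class gives

$$C_1=\frac{b^2}3+E\max(x_+^2,x_-^2)\quad(A\ge b),\qquad C_2=\frac{b^2}3-E[x_+x_-]\quad(A\ge2b).$$

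Both are continuous on the stated ranges. When $A/b$ is an integer, they reduce to

$$C_1=A^2-Ab+\tfrac23b^2,\qquad C_2=(A-b)^2 .$$

The table lists coefficients of $b^2\ln n$. In each row $\gamma$ is left-continuous at $A$, so the last column is exact.

| $A/b$ | $p$ | Bound of [1] | Bound $p(A^2+\sigma^2)$ | Min–max value |
|---|---|---|---|---|
| 2 | 1 | 9 | 13/3 | 8/3 |
| 2 | 2 | 18 | 26/3 | 8/3 |
| 3 | 1 | 16 | 28/3 | 20/3 |
| 3 | 2 | 32 | 56/3 | 8 |

The regret is not proportional to the number of weights. At $A=2b$, the second weight adds nothing to the leading term.

## IV. Conclusion

We found the limiting min–max regret against finite classes for every bounded noise law. Against linear predictors, one algorithm that knows only $p$ and $A_y$ achieves the constant $p\gamma(A)$. For regular noise, and outside a countable set of amplitudes, no algorithm has a smaller constant, even with knowledge of the noise law. We have not proved matching lower bounds for the remaining noise laws or for the switching class, and the mixture in Theorem 2 is not designed to be computationally efficient.
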